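# INTERIOR POINTS OF THE COMPLETELY POSITIVE CONE: DEPTH AND THE NUMBER OF COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dür and Still characterized the interior points of the completely positive cone as the matrices that have a nonnegative factor containing a positive nonsingular block. A quantitative form of this theorem is proved. An interior point of order $n$, at relative spectral distance $\rho$ from the boundary, has an exact, entrywise positive factorization with $O(n\rho^{-2}\log(\rho^{-1}\log 4n))$ columns. For $\rho$ below an absolute constant, $\Omega(\min\{n\rho^{-2},n^2\})$ columns are needed for some matrices at distance at least $\rho$. Similar bounds hold in terms of the size of one positive column.

**Key words.** Completely positive matrices, Cp-rank, Cp-plus-rank, Spectral sparsification.

**AMS subject classifications.** 15A23, 15B48.

**1. Introduction.** The completely positive matrices are the products $BB^T$ in which $B$ has no negative entry. They form a closed convex cone, over which many hard quadratic and combinatorial problems become linear. The factor $B$ certifies membership in this cone, and its number of columns measures the size of the certificate.

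Dür and Still [7] proved that $A$ is an interior point of the cone if and only if
$$A=[B_1|B_2][B_1|B_2]^T\quad\text{with } B_1>0 \text{ nonsingular and } B_2\ge0. \tag{1.1}$$
Dickinson [6] showed that one positive column suffices when $A$ is nonsingular, and that the whole factor can then be made positive. Bomze, Dickinson and Still [4] showed that a positive factor of an interior point needs at most $p_n$ columns, where $p_n$ is the largest cp-rank in order $n$. This bound is attained, and it is quadratic: improving on [5], Lavi [11] proved $p_n=n^2/2+O(n)$. Shorter *approximate* factorizations can be obtained from approximate Carathéodory theorems, as in [1].

We show that *exact* factorizations are much shorter unless the matrix is close to the boundary.

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants whose values may change. We write

- $\mathcal{CP}$ for the cone of completely positive $n\times n$ matrices,
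- $\operatorname{cp}(A)$ and $\operatorname{cp}^+(A)$ for the least number of columns of a nonnegative and of a positive factor of $A$, respectively,
- $e$ for the all-ones vector, and $J=ee^T$,
- $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_*$ for the sum of the singular values.

For a positive definite $A\in\mathcal{CP}$, define the *depth* and the *margin* by
$$\begin{aligned}
\rho(A)&=\max\{\rho\in[0,1]: A+E\in\mathcal{CP}\text{ whenever }-\rho A\preceq E\preceq\rho A\},\\
\delta(A)&=\max\{\delta: A-aa^T\in\mathcal{CP}\text{ for some } a\ge0 \text{ with } a_i^2\ge\delta A_{ii}\text{ for all }i\}.
\end{aligned}$$
The depth is the relative spectral distance to the boundary, so it is positive exactly when $A$ is interior. The margin measures the size of Dickinson's positive column. Let $\lambda(A)$ be the second largest eigenvalue of the matrix $(A_{ij}/\sqrt{A_{ii}A_{jj}})$, and put $L(A)=\log(2+\lambda(A))\le\log(2+n)$. These quantities do not change under $A\mapsto DAD$ with $D$ a positive diagonal matrix.

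Theorem 2.5 implies that every interior point satisfies
$$\operatorname{cp}^+(A)\le \frac{Cn}{\rho(A)^2}\log\frac{\log 4n}{\rho(A)}\qquad\text{and}\qquad \operatorname{cp}^+(A)\le\frac{Cn\log^2n}{\delta(A)^2}. \tag{1.2}$$
At fixed depth, this replaces $n^2/2$ by $O(n\log\log n)$. The first bound is $o(n^2)$ whenever $\rho(A)\sqrt{n/\log n}\to\infty$. Section 3 shows that the exponent $2$ in both denominators is optimal. For bounded $\lambda(A)$ and small margins, it determines the worst case up to a constant factor. In general, logarithmic gaps remain. We do not estimate the constants.

**2. A Quantitative Characterization of the Interior of $\mathcal{CP}$.** The plan is to approximate $A$ from below using few columns, and to absorb the error into a positive rank-one matrix. The approximation comes from the theorem of Batson, Spielman and Srivastava [3], which we use in the following rescaled form.

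LEMMA 2.1. *Let $G=\sum_j b_jb_j^T$ be a finite sum with $b_j\in\mathbb R^d$, and let $0<\varepsilon<1$. There are weights $w_j\ge0$, at most $Cd/\varepsilon^2$ of them nonzero, with $(1-\varepsilon)G\preceq\sum_jw_jb_jb_j^T\preceq G$.*

The next observation goes back to [6]; see also [4].

LEMMA 2.2. *If $B\ge0$ has $m$ columns, one of which is positive, then $\operatorname{cp}^+(BB^T)\le m$.*

*Proof.* Replace columns $a>0$ and $b\ge0$ by $a\cos t-b\sin t$ and $a\sin t+b\cos t$. This preserves $BB^T$, and both new columns are positive for small $t>0$. Repeat with the other columns. $\square$

To absorb the error, we write it in terms of vectors with bounded entries. Without a limit on the number of vectors, this is the problem of realizing a Gram matrix by uniformly bounded functions [8, 17]. The next lemma uses the classical Cramér–Rao argument for a reweighted Gaussian measure, a device that also appears in [17].

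LEMMA 2.3. *There is $c_0\in(0,\frac12]$ with the following property. Let $\lambda\ge0$, and let finitely many $z_i\in\mathbb R^n$ satisfy*
$$|z_i|^2\le \frac{c_0}{\log(2+\lambda)},\qquad \sum_iz_iz_i^T\preceq(2+\lambda)I.$$
*Then there is a random vector $y$ with $|\langle y,z_i\rangle|\le1$ for all $i$ and $\frac12I\preceq\mathbb E\,yy^T\preceq I$.*

*Proof.* We may assume that all $z_i\neq 0$. With $t_+=\max\{t,0\}$, put
$$\varphi(t)=\big(1-(2|t|-1)_+^3\big)_+^3.$$
This function is even, log-concave and twice continuously differentiable. It equals $1$ on $[-\frac12,\frac12]$ and is positive exactly on $(-1,1)$. On the latter interval let $\psi=-(\log\varphi)''\ge0$. Then $\psi\varphi=(\varphi')^2/\varphi-\varphi''$ is bounded and vanishes on $[-\frac12,\frac12]$.

Let $y$ have density $f$ proportional to $\exp(-|y|^2/2)\prod_i\varphi(\langle y,z_i\rangle)$. By Prékopa's theorem, marginals of log-concave functions are log-concave. Hence, for $z\ne0$, the density of $\langle y,z\rangle$ is $\exp(-t^2/(2|z|^2))h(t)$ with $h$ even and log-concave, and thus nonincreasing in $|t|$. It follows that $\mathbb E\langle y,z\rangle^2\le|z|^2$, which is the upper bound.

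For $z=z_i$ we have $h=\varphi h_i$, where $h_i$ is again even and nonincreasing in $|t|$. Comparing the ranges $\frac12\le|t|\le1$ and $|t|\le\frac14$ gives
$$\mathbb E\,\psi(\langle y,z_i\rangle)\le C\exp\Big(-\frac1{8|z_i|^2}+\frac1{32|z_i|^2}\Big)\le C(2+\lambda)^{-3/(32c_0)}\le\frac1{2+\lambda},$$
provided that $c_0$ is small enough.

Let $g=\nabla\log f(y)$. The identities $\int y\,\nabla f^T=-I$ and $\int\nabla^2f=0$ yield
$$\mathbb E\,yg^T=-I,\qquad \mathbb E\,gg^T=-\mathbb E\,\nabla^2\log f=I+\sum_i\mathbb E\,\psi(\langle y,z_i\rangle)\,z_iz_i^T\preceq2I.$$
For every unit vector $u$, the Cauchy–Schwarz inequality now gives $1=(\mathbb E\langle y,u\rangle\langle g,u\rangle)^2\le2\,\mathbb E\langle y,u\rangle^2$. $\square$

Put $c_1=c_0/64$.

LEMMA 2.4. *Let $A\in\mathcal{CP}$ be positive definite with unit diagonal, and let $L=L(A)$. Suppose that $a_i\ge\sqrt\delta>0$ for all $i$ and that $0\preceq E\preceq(c_1\delta/L)A$. Then $aa^T+E$ has a nonnegative factor with at most $Cn\log\log4n$ columns, one of which is positive.*

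*Proof.* Let $x_1,\dots,x_n$ be the columns of $X=A^{1/2}$. They are unit vectors with $\sum_ix_ix_i^T=A$. Put $\kappa=c_0/(4L)\le\frac14$, and consider the compact set
$$P=\{y:|\langle y,x_i\rangle|\le1\text{ for all }i\}.$$
By a *sum of weight $p$* we mean a matrix $\sum_jp_jy_jy_j^T$ with $y_j\in P$, $p_j\ge0$ and $\sum_jp_j\le p$.

[One step]: We claim that if $0\preceq R\preceq\kappa I$, then there is a sum $S'$ of weight $1$, with $O(n)$ terms, such that $\frac14R\preceq S'\preceq R$.

Let $u$ be a unit eigenvector for the largest eigenvalue of $A$, and write $x_i=\alpha_iu+x_i'$ with $x_i'\perp u$. Then $|\alpha_i|\le1$, $|x_i'|\le1$ and $\sum_ix_i'x_i'^T\preceq\lambda(A)I$. So Lemma 2.3 applies with $\lambda=\lambda(A)$ to $z_0=2R^{1/2}u$ and $z_i=2R^{1/2}x_i'$. The resulting $y$ satisfies $|\langle R^{1/2}y,x_i\rangle|\le\frac12+\frac12$, that is, $R^{1/2}y\in P$. The second moment matrix $S$ of $R^{1/2}y$ satisfies $\frac12R\preceq S\preceq R$.

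By Carathéodory's theorem, $S$ is a finite convex combination $\sum_jp_jy_jy_j^T$ with $y_j\in P$. Apply Lemma 2.1 with $\varepsilon=\frac12$ to the vectors $\sqrt{p_j}\,(1,y_j)\in\mathbb R^{n+1}$. The two diagonal blocks of the resulting inequality give a sum $S'$ of weight $1$ with $\frac12S\preceq S'\preceq S$. This proves the claim.

[Iteration]: Let $R_0=\delta^{-1}X^{-1}EX^{-1}$ and $\omega_s=\frac1{16}(\frac34)^s$. Then $0\preceq R_0\preceq\omega_0\kappa I$. If $0\preceq R_s\preceq\omega_s\kappa I$, apply the claim to $R_s/\omega_s$. It lets us subtract from $R_s$ a sum of weight $\omega_s$ with $O(n)$ terms, leaving a matrix $R_{s+1}$ with $0\preceq R_{s+1}\preceq\omega_{s+1}\kappa I$. After $T=O(\log\log4n)$ steps we have $\|R_T\|\le1/(16\log2n)$, and the total weight used is at most $\frac14$.

[The remainder]: Let $o_1,\dots,o_n$ be a uniformly random orthonormal basis, and put $y_j=2\sqrt n\,R_T^{1/2}o_j$. Then $R_T=\sum_j\frac1{4n}y_jy_j^T$. The spherical cap bound $\Pr(|\langle o_j,z\rangle|>t|z|)\le2\exp(-nt^2/2)$, see [2], gives
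$$\Pr(|\langle y_j,x_i\rangle|>1)\le2\exp(-2\log2n)=\frac1{2n^2}.$$
For some basis, therefore, all $y_j$ lie in $P$, and $R_T$ is a sum of weight $\frac14$ with $n$ terms.

Altogether, $R_0=\sum_jp_jy_jy_j^T$ is a sum of weight $\frac12$ with $O(n\log\log4n)$ terms. The vectors $d_j=\sqrt\delta\,Xy_j$ satisfy $a\pm d_j\ge0$, and
$$aa^T+E=\Big(1-\sum_jp_j\Big)aa^T+\sum_j\frac{p_j}2\Big[(a+d_j)(a+d_j)^T+(a-d_j)(a-d_j)^T\Big].\qquad\square$$

We can now make both directions of (1.1) quantitative.

THEOREM 2.5. *Let $A\in\operatorname{int}(\mathcal{CP})$, and write $\rho=\rho(A)$, $\delta=\delta(A)$, $L=L(A)$. Then $\delta>0$, and $A=[B_1|B_2][B_1|B_2]^T$ with $B_1>0$ nonsingular and $B_2>0$ (possibly without columns), where the total number of columns is at most*
$$Cn\left(\min\Big\{\frac{\log(2+L/\rho)}{\rho^2},\ \frac{L^2}{\delta^2}\Big\}+\log\log4n\right). \tag{2.1}$$
*Conversely, every nonsingular $A\in\mathcal{CP}$ with $\delta(A)>0$ is an interior point, and $\rho(A)\ge c\,\delta(A)/L(A)$.*

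*Proof.* We may assume that $A$ has unit diagonal. For the first assertion, it suffices to find a nonnegative factor of the stated size with one positive column. Lemma 2.2 then makes the factor positive, and since it has rank $n$, some $n$ of its columns form $B_1$.

[The bound in terms of $\rho$]: Let $X=A^{1/2}$ have columns $x_i$. For each $i$ there is a symmetric orthogonal $U$ with $Ux_i=x_1$. The matrix $A-\rho XUX$ lies in $\mathcal{CP}$, so its entry $A_{1i}-\rho$ is nonnegative. Hence $a=\frac12\sqrt\rho\,Xx_1$ satisfies
$$a_i\ge\tfrac12\rho^{3/2},\qquad aa^T\preceq\tfrac\rho4A.$$
In particular $A-aa^T\in\mathcal{CP}$, and $\delta\ge\rho^3/4>0$.

Put $E_0=-aa^T$. Suppose that $-\frac\rho2A\preceq E_s\preceq\frac\rho2A$. Then $A+2E_s\in\mathcal{CP}$ and $A+2E_s\preceq2A$. Apply Lemma 2.1 with $\varepsilon=\rho/4$ to a nonnegative factorization of $A+2E_s$. We obtain $S_s\in\mathcal{CP}$ with $\operatorname{cp}(S_s)\le Cn/\rho^2$, such that $E_{s+1}=A+2E_s-S_s$ satisfies $0\preceq E_{s+1}\preceq\frac\rho2A$. Since $A+E_s=\frac12S_s+\frac12(A+E_{s+1})$, induction gives
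$$A=\sum_{s=0}^{T-1}2^{-s-1}S_s+\big[aa^T+2^{-T}(A+E_T)\big].$$
Choose $T=O(\log(2+L/\rho))$ with $2^{1-T}\le c_1\rho^3/(4L)$. Lemma 2.4, with $\rho^3/4$ in place of $\delta$, applies to the bracket. This gives the first bound in (2.1).

[The bound in terms of $\delta$]: Write $A=aa^T+G$ with $G\in\mathcal{CP}$ and $a_i\ge\sqrt\delta$. Lemma 2.1 with $\varepsilon=c_1\delta/L$ gives $S\in\mathcal{CP}$ with $\operatorname{cp}(S)\le CnL^2/\delta^2$ and $0\preceq G-S\preceq\varepsilon G\preceq\varepsilon A$. Now apply Lemma 2.4 to $A-S=aa^T+(G-S)$.

[The converse]: Again write $A=aa^T+G$ as above, and let $\mu=c_1\delta/(4L)\le\frac12$. If $-\mu A\preceq E\preceq\mu A$, then
$$A+E=(1-\mu)G+\big[(1-\mu)aa^T+(\mu A+E)\big].$$
Here $0\preceq\mu A+E\preceq2\mu A$ and $(1-\mu)a_i^2\ge\delta/2$. By Lemma 2.4, with $\delta/2$ in place of $\delta$, the bracket lies in $\mathcal{CP}$. So $\rho(A)\ge\mu$. $\square$

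The bounds (1.2) follow from $L\le\log(2+n)$.

**3. Sharpness of the Number of Columns.** Matrices of large cp-rank are usually found on faces of $\mathcal{CP}$ that leave only finitely many directions for the columns of a factor [5, 11]. We need a version of this rigidity that persists well inside the cone. Our example forces the columns, in suitable coordinates, to be close on average to vectors with four nonzero entries.

Let $k\ge2$ and $r=k^2$, and identify $\mathbb R^r$ with $\mathbb R^{k\times k}$. Let $x=\sigma\tau^T$, where $\sigma,\tau$ are independent and uniform in $\{\pm1\}^k$. For $v\in\mathbb R^r$, let $\eta(v)$ be the standard deviation of $\langle v,x\rangle^2$.

The first lemma is a bilinear instance of the stability phenomenon of Friedgut–Kalai–Naor and Kindler–Safra; see [13] and [9]. We give a direct proof.

LEMMA 3.1. *For every $v\in\mathbb R^r$ there is a vector $\hat v$, obtained by replacing all but at most four entries of $v$ by zero, such that $|v|\,|v-\hat v|\le C\eta(v)$.*

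*Proof.* By homogeneity let $|v|=1$. Write $V$ for $v$ viewed as a matrix, and $\eta=\eta(v)$. We may assume that $\eta$ is below a small absolute constant, since otherwise $\hat v=0$ works. It suffices to find any matrix with at most four nonzero entries within $O(\eta)$ of $V$.

Let $\operatorname{off}(\cdot)$ denote the off-diagonal part of a matrix. Expanding $(\sigma^TV\tau)^2$ in the orthonormal basis of products of signs gives
$$\eta^2=2|\operatorname{off}(VV^T)|^2+2|\operatorname{off}(V^TV)|^2+\sum_{i\ne i',\,j\ne j'}(V_{ij}V_{i'j'}+V_{ij'}V_{i'j})^2. \tag{3.1}$$

[A large entry]: Let $f_i$ and $g_j$ be the squared norms of the rows and of the columns of $V$. Taken over all indices, the last sum in (3.1) would equal $2+2|VV^T|^2$. The terms with $i=i'$ contribute $4\sum_if_i^2$, and those with $j=j'$ contribute $4\sum_jg_j^2$. Hence
$$2\le\eta^2+4\max_if_i+4\max_jg_j.$$
After transposing and permuting, we may assume $f_1\ge\frac18$. The matrix
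$$\operatorname{Diag}(f)V-V\operatorname{Diag}(g)=V\operatorname{off}(V^TV)-\operatorname{off}(VV^T)V$$
has Frobenius norm at most $2\eta$. So the sum of $V_{1j}^2$ over the columns with $g_j\le\frac1{16}$ is at most $1024\eta^2\le\frac1{16}$. There are at most $16$ other columns, and one of them must have $|V_{1j}|\ge\frac1{16}$. After permuting columns,
$$V=\begin{pmatrix}p&\alpha^T\\ \beta&Y\end{pmatrix},\qquad|p|\ge\tfrac1{16}.$$

[The other entries]: By (3.1), $|pY+\beta\alpha^T|\le\eta$. Replacing $Y$ by $-\beta\alpha^T/p$ therefore gives a matrix $V'$ with $|V-V'|\le16\eta$. The off-diagonal parts of $V'^TV'$ and $V'V'^T$ are then $O(\eta)$. Computing them shows that
$$\big|p^2-|\beta|^2\big|\,|\alpha|,\qquad\big|p^2-|\alpha|^2\big|\,|\beta|,\qquad|\operatorname{off}(\alpha\alpha^T)|,\qquad|\operatorname{off}(\beta\beta^T)|$$
are all $O(\eta)$.

If $|\beta|\le|p|/2$, then $|\alpha|=O(\eta)$. Thus $|\alpha|\le|p|/2$, and so $|\beta|=O(\eta)$. In this case $V'$ is within $O(\eta)$ of a matrix with one nonzero entry. The case $|\alpha|\le|p|/2$ is symmetric.

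Otherwise $|\alpha|,|\beta|\ge\frac1{32}$. Since
$$|\operatorname{off}(\alpha\alpha^T)|^2\ge|\alpha|^2\big(|\alpha|^2-\max_j\alpha_j^2\big),$$
the vector $\alpha$ is within $O(\eta)$ of a vector with one nonzero entry. The same holds for $\beta$. Hence $V'$ is within $O(\eta)$ of a matrix with four nonzero entries. $\square$

Next we replace the distribution of $x$ by $O(r)$ points, using the small-ball method of Koltchinskii and Mendelson [10].

LEMMA 3.2. *There is an absolute integer constant $C_0\geq 2$ such that, with $N=C_0r$, some values $x_1,\dots,x_N$ of $x$ satisfy $\|\sum_ix_ix_i^T\|\le CN$ and*
$$\frac1N\sum_{i=1}^N\big|t^2-\langle v,x_i\rangle^2\big|\ \ge\ c\Big(\mathbb E\big(t^2-\langle v,x\rangle^2\big)^2\Big)^{1/2}\ \ge\ c\,\eta(v) \tag{3.2}$$
*for all $t\in\mathbb R$ and $v\in\mathbb R^r$.*

*Proof.* Take independent copies of $x$. Bonami's inequality [13] states that $\|F\|_{L^p}\le(p-1)^{d/2}\|F\|_{L^2}$ for $p\ge2$ and every polynomial $F$ of degree at most $d$ in independent uniform signs. For $F=t^2-\langle v,x\rangle^2$, this and the Paley–Zygmund inequality give
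$$\Pr\big(|F|\ge\tfrac12\|F\|_{L^2}\big)\ge\pi_0:=\tfrac9{16}\,9^{-4}.$$
As subsets of $\mathbb R^r$, these events are Boolean combinations of four half-spaces, so they form a class of VC dimension $O(r)$. For a class of VC dimension $d$, the expected largest difference between empirical frequency and probability is at most $C\sqrt{d/N}$; see [16, Section 8.3]. So if $C_0$ is large, then with probability at least $\frac34$ every one of these events has frequency at least $\pi_0/2$. This implies (3.2).

The vector $x$ is centered, has covariance $I$, and satisfies $|x|^2=r$. By Bonami's inequality, $\mathbb E\langle v,x\rangle^6\le5^6|v|^6$. Under these conditions and $N\ge2r$, Tikhomirov's theorem [15, Corollary 2] gives
$$\Big\|\frac1N\sum_ix_ix_i^T-I\Big\|\le C\Big(\frac rN+\sqrt{\frac rN}\Big)$$
with probability at least $1-1/r\ge\frac34$. Some sample has both properties. $\square$

A *rectangle* is a set $Q=\{i,i'\}\times\{j,j'\}$ with $i<i'$ and $j<j'$. The $q\times q$ grid contains $K=\binom q2^2$ rectangles. If the rows and columns of $H$ are indexed by the cells of the grid, we write $H_Q=H_{(i,j),(i',j')}$. The next lemma is an application of the Rademacher complexity bound for the trace norm, as in Srebro and Shraibman [14].

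LEMMA 3.3. *For every $q\ge2$ there are signs $\xi_Q$ such that $\|H\|_*\ge cq^3$ for every $q^2\times q^2$ matrix $H$ with $H_Q=\xi_Q$ for at least $\frac34K$ rectangles.*

*Proof.* Take independent uniform signs. Let $\Xi$ have the entries $\Xi_Q=\xi_Q$ and zeros elsewhere. Its entries are independent, centered and bounded by $1$, so $\mathbb E\|\Xi\|\le C'q$ for an absolute constant $C'$ [16, Section 4.4]. Let $\chi(t)$ be the point of $[-1,1]$ nearest to $t$. Since $\chi$ is $1$-Lipschitz, the contraction principle [12, Section 4.2] gives
$$\mathbb E\sup_{\|H\|_*\le h}\sum_Q\xi_Q\chi(H_Q)\le\mathbb E\sup_{\|H\|_*\le h}\sum_Q\xi_QH_Q\le C'hq.$$
Take $h=K/(4C'q)\ge cq^3$, and fix signs for which the supremum on the left is at most $K/4$. A matrix as in the statement has $\sum_Q\xi_Q\chi(H_Q)\ge K/2$, and so $\|H\|_*>h$. $\square$

THEOREM 3.4. *For every $n\ge2$ and $0<\theta\le\frac12$ there is $A\in\operatorname{int}(\mathcal{CP})$ with*
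$$\delta(A)\ge\theta,\qquad\rho(A)\ge c\,\theta,\qquad\lambda(A)\le C,\qquad\operatorname{cp}(A)\ge c\min\{n\theta^{-2},n^2\}.$$

*Proof.* By the converse part of Theorem 2.5, it is enough to find a nonsingular $A\in\mathcal{CP}$ with the stated bounds on $\delta$, $\lambda$ and $\operatorname{cp}$. Let
$$k_0=\big\lfloor\sqrt{n/(2C_0)}\big\rfloor,\qquad q=\min\{k_0,\lfloor c_2/\theta\rfloor\},$$
where $c_2$ is a small absolute constant to be chosen below. If $q<2$, then $\min\{n\theta^{-2},n^2\}=O(n)$, and $A=(1-\theta)I+\theta J$ will do. So let $q\ge2$, and put $\ell=\lfloor k_0/q\rfloor$, $k=q\ell$, $r=k^2$ and $N=C_0r$. Then
$$2N\le n\le Cr,\qquad rq^2\ge c\min\{n\theta^{-2},n^2\}. \tag{3.3}$$

[Construction]: Divide the $k\times k$ grid into $\ell^2$ blocks of size $q\times q$, and give the rectangles in each block the signs of Lemma 3.3. For each of these $\ell^2K$ rectangles $Q=\{i,i'\}\times\{j,j'\}$, define
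$$b_Q=\tfrac12\big(e_{ij}+\xi_Qe_{i'j'}+e_{ij'}-\xi_Qe_{i'j}\big)\in\mathbb R^r,$$
where the $e_{ij}$ are the standard basis vectors. These are the forms of the Clauser–Horne–Shimony–Holt inequality. The number $2\langle b_Q,\sigma\tau^T\rangle$ is a sum of four signs with product $-1$, so $\langle b_Q,x\rangle=\pm1$ for every value of $x$.

Let $M$ be the average of the matrices $b_Qb_Q^T$. Then
$$x^TMx=1,\qquad M_Q=\frac{\xi_Q}{4\ell^2K},\qquad 0\preceq M\preceq\frac4rI. \tag{3.4}$$
The second relation holds because two opposite corners determine a rectangle. For the third, $b_Qb_Q^T$ is dominated by the coordinate projection onto the four cells of $Q$, and every cell lies in the same number of our rectangles.

Take $x_1,\dots,x_N$ from Lemma 3.2. Let $W\in\mathbb R^{n\times r}$ have as its rows the $2N$ vectors $\pm x_i^T$, repeated cyclically. With $\gamma=5\theta$, put
$$A_0=(1+\gamma)J+WMW^T.$$
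The vectors $e\pm Wb_Q$ are nonnegative, and the average of their outer squares is $A_0-\gamma J$. Thus $A_0-\gamma J\in\mathcal{CP}$. Every diagonal entry of $A_0$ equals $2+\gamma$. By Lemma 3.2, $\|W\|^2\le Cn$, so (3.3) and (3.4) give $\|WMW^T\|\le C$.

[The columns are nearly sparse]: Consider any nonnegative factor of $A_0$, with $m$ columns. The columns lie in the range of $A_0$, so they have the form $t_je+Wv_j$. The matrix $[e|W]$ is injective: $te+Wv=0$ forces $t=0$ and $\langle v,x_i\rangle=0$ for all $i$, and then $v=0$ by the first inequality in (3.2). Consequently,
$$\sum_jt_j^2=1+\gamma,\qquad\sum_jv_jv_j^T=M.$$
Nonnegativity of the columns means that $|\langle v_j,x_i\rangle|\le t_j$ for all $i,j$. Together with (3.2) and (3.4), this gives
$$c\sum_j\eta(v_j)\le\frac1N\sum_i\sum_j\big(t_j^2-\langle v_j,x_i\rangle^2\big)=\gamma.$$
Let $Z=\sum_j\hat v_j\hat v_j^T$, with $\hat v_j$ from Lemma 3.1. Then $Z$ has at most $16m$ nonzero entries, and
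$$\|M-Z\|_*\le2\sum_j|v_j|\,|v_j-\hat v_j|\le C\theta.$$
Since $4\ell^2K=r(q-1)^2$, the matrix $H=4\ell^2K(M-Z)$ satisfies
$$\|H\|_*\le C\theta rq^2. \tag{3.5}$$

[There are many columns]: Suppose that $16m\le\ell^2K/8$. Each block of the grid indexes a principal $q^2\times q^2$ submatrix. For at least $\ell^2/2$ blocks, this submatrix of $Z$ has at most $K/4$ nonzero entries. By (3.4), Lemma 3.3 applies to the corresponding submatrices of $H$. The norm $\|H\|_*$ is at least the sum of the norms $\|\cdot\|_*$ of disjoint principal submatrices, so
$$\|H\|_*\ge\tfrac12\ell^2cq^3=\tfrac12c\,rq.$$
As $\theta q\le c_2$, this contradicts (3.5) once $c_2$ is small enough; the constants in these two inequalities do not depend on $c_2$. Hence
$$\operatorname{cp}(A_0)>\frac{\ell^2K}{128}\ge\frac{rq^2}{2048}.$$

[Passing to the interior]: The matrices of cp-rank at most a given number form a closed set, because the entries of a factor are bounded in terms of the diagonal. So $A=A_0+\varepsilon I$ has $\operatorname{cp}(A)\ge\operatorname{cp}(A_0)$ for small $\varepsilon\in(0,\frac12]$. This matrix is nonsingular and completely positive, and $\delta(A)\ge\gamma/(2+\gamma+\varepsilon)\ge\theta$. It has constant diagonal at least $2$ and differs from a rank-one matrix by a matrix of bounded norm, so $\lambda(A)\le C$. Now (3.3) completes the proof. $\square$

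Theorems 2.5 and 3.4, together with the bound $\operatorname{cp}^+(A)\le p_n\le n^2$ from [4], give the following summary.

COROLLARY 3.5. *There are absolute constants $\theta_0,\Lambda_0>0$ such that the following holds for $n\ge2$ and $0<\theta\le\theta_0$. Put $m_*=\min\{n\theta^{-2},n^2\}$. On each of the following sets of interior points, the maxima of $\operatorname{cp}$ and of $\operatorname{cp}^+$ are at least $c\,m_*$, and they are at most*

1. *$C\,m_*\log n$ on the set where $\rho(A)\ge\theta$;*
2. *$C\,m_*\log^2n$ on the set where $\delta(A)\ge\theta$;*
3. *$C\,m_*\log^2(2+\Lambda)$ on the set where $\delta(A)\ge\theta$ and $\lambda(A)\le\Lambda$, provided that $\Lambda\ge\Lambda_0$ and $\theta\le(\log\log4n)^{-1/2}$.*

For fixed $\Lambda$, the third statement is sharp up to a constant factor. We do not know whether the logarithms in the first two are necessary.
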